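\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Proof of the Generalization Bound for\\ Optimization with Observational Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bertsimas and McCord bound the true cost of a decision by its predicted cost plus a variance penalty and a bias penalty, uniformly over a continuous decision set. Most of their proof goes into showing that the penalties are Lipschitz. We remove this step by choosing the net greedily, starting where the desired inequality is most demanding. The resulting proof is short and gives smaller constants in the stochastic terms. The published statement needs a corrected bias coefficient and two mild side conditions, and we show by example that none of these can be omitted.
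\end{abstract}

\section{Introduction}
We revisit the problem, studied by \citet{bm}, of choosing a decision from records of past decisions and their outcomes. Its ingredients are:
\begin{itemize}
\item a decision $z\in\mathcal{Z}\subset\R^p$, such as a dose or a list of prices,
\item a potential outcome $Y(z)\in\mathcal{Y}$ for each decision,
\item a vector of covariates $x\in\mathcal{X}\subset\R^d$,
\item a known cost $c(z;y)$.
\end{itemize}
The goal is to minimize, over $z\in\mathcal{Z}$, the expected cost
\begin{equation*}
\mu(x,z):=\E[c(z;Y(z))\mid X=x].
\end{equation*}
The data are $n$ independent copies $(X_i,Z_i,Y_i)$ of $(X,Z,Y)$, where $Z$ is the historical decision and $Y=Y(Z)$.

\begin{assumption}[Ignorability]\label{as:ign}
For each $z\in\mathcal{Z}$, $Y(z)$ and $Z$ are independent given $X$.
\end{assumption}

It follows that $\mu(x,z)=\E[c(z;Y)\mid X=x,Z=z]$, so $\mu$ can be estimated by regression. The main theorem of \cite{bm} limits how optimistic such an estimate can be, simultaneously for all decisions. For a single decision, this is Bernstein's inequality. The work lies in passing to a continuum of decisions, and that is the part we simplify.

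\subsection{Notation}
We keep the notation and the numbering of assumptions of \cite{bm}. The covariate vector $x$ and the confidence parameter $\delta\in(0,1)$ are fixed. Unmarked norms are Euclidean. As in \cite{bm}, conditional expectations are taken to be well defined and questions of measurability are set aside.

\subsection{Related Work}
\citet{bm} applied Bernstein's inequality on a net and extended the result off the net with Lipschitz estimates for four functions: the true cost, the predicted cost, the bias penalty, and the standard deviation (their Lemma 1). They then changed the confidence level to absorb the error. We know of no different proof of their theorem. We retain their use of Bernstein's inequality with a union bound, their estimate for the predicted cost, and their derivation of the regret bound.

Continuity of the confidence width is used in the same way elsewhere. \citet{mp}, who introduced sample variance penalization, passed from a finite cover to a function class with a Lipschitz estimate for the sample standard deviation. \citet{lederer} used a modulus of continuity for the posterior standard deviation of a Gaussian process. \citet{srivastava} obtained a variance-sensitive bound for kernel-based prescriptions with a similar discretization term. Our argument needs no such continuity. It does need a width that is independent of the outcomes, so it does not apply to the sample variance in \cite{mp}.

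The selection rule we use is classical. One picks a point that nearly maximizes a given function, deletes its neighborhood, and repeats. This is how the Vitali covering lemma is proved \cite[Chapter I]{stein}, and it underlies the greedy partitions in the theory of majorizing measures \cite{talagrand,borst}. Counting the selected points by volume is also standard \cite[Section 4.2]{vershynin}. What we add is the choice of function, which is the confidence threshold itself.

\subsection{Contributions}
We prove the generalization bound of \cite{bm} without Lipschitz estimates for either penalty and without changing the confidence level. The only result we quote is Bernstein's inequality for a single sum. The coefficient of the variance term improves from $2$ to $\sqrt2$.

The theorem as printed in \cite{bm} is false in some cases, so we also correct it. We recover the printed inequality, with all of its constants, whenever the steps of the original proof are valid. Under the printed assumptions alone, the best possible bias coefficient is $2L$ rather than $L$, and we prove the bound with that coefficient.

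\section{Approach}
The predicted cost is a weighted average over the sample,
\begin{equation*}
\hat\mu(x,z):=\sum_{i=1}^n w_i(x,z)\,c(z;Y_i),
\end{equation*}
where the weights come, for instance, from a regression tree.

\begin{assumption}[Honesty]\label{as:hon}
The weight functions are constructed independently of $Y_1,\ldots,Y_n$.
\end{assumption}

Precisely, let $\mathcal{F}$ be generated by the pairs $(X_i,Z_i)$ and the weight functions. Given $\mathcal{F}$, the $Y_i$ are independent, and each has its conditional law given $(X_i,Z_i)$.

\begin{assumption}[Weights]\label{as:w}
At every $(x,z)$, the weights lie in $[0,1/\gamma_n]$ and sum to one. There is a partition of $\mathcal{X}\times\mathcal{Z}$ into $\Gamma_n$ regions, within each of which $\|w(x,z)-w(x,z')\|_1\le\alpha\|z-z'\|$.
\end{assumption}

The variance and bias penalties are
\begin{equation*}
V(x,z):=\sum_i w_i^2(x,z)\Var(c(z;Y_i)\mid X_i,Z_i),\qquad
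B(x,z):=\sum_i w_i(x,z)\|(X_i,Z_i)-(x,z)\|,
\end{equation*}
and the method of \cite{bm} prescribes a solution of
\begin{equation}\label{eq:method}
\min_{z\in\mathcal{Z}}\ \hat\mu(x,z)+\lambda_1\sqrt{V(x,z)}+\lambda_2B(x,z).
\end{equation}

Our proof starts from the fact that $\mu$, $V$ and $B$ are all deterministic given $\mathcal{F}$. The bound we want therefore has the form $\hat\mu(x,z)\ge g(z)$ for a deterministic threshold $g$, and we are free to look at $g$ when choosing the net. We choose it so that each $z$ has a nearby net point $z'$ whose threshold is, up to a small $\eta$, at least as high. If the bound holds on the net, then
\begin{equation*}
\hat\mu(x,z)\ \ge\ \hat\mu(x,z')-\eta\ \ge\ g(z')-\eta\ \ge\ g(z)-2\eta .
\end{equation*}
Only the continuity of $\hat\mu$ is used. Such a net exists however irregular $g$ is, and it obeys the usual bound on the size of a net.

\section{Theory}
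The remaining assumptions of \cite{bm} are as follows.

\begin{assumption}[Regularity]\label{as:reg}
$\mathcal{X}\times\mathcal{Z}$ is a nonempty compact set of diameter $D$.
\end{assumption}

\begin{assumption}[Objective Conditions]\label{as:obj}
We have $|c|\le1$, each function $c(\cdot\,;y)$ is $L$-Lipschitz on $\mathcal{Z}$, and $\mu$ is $L$-Lipschitz on $\mathcal{X}\times\mathcal{Z}$.
\end{assumption}

Let $\kappa\ge0$ be any constant such that
\begin{equation}\label{eq:bias}
\big|\E[\hat\mu(x,z)\mid\mathcal{F}]-\mu(x,z)\big|\le\kappa B(x,z)\qquad\forall z\in\mathcal{Z}.
\end{equation}
This is not an extra assumption, because $\kappa=2L$ always works. Indeed, $m_i(z):=\E[c(z;Y_i)\mid X_i,Z_i]$ satisfies $m_i(Z_i)=\mu(X_i,Z_i)$, so
\begin{equation}\label{eq:twoL}
|m_i(z)-\mu(x,z)|\le|m_i(z)-m_i(Z_i)|+|\mu(X_i,Z_i)-\mu(x,z)|\le 2L\|(X_i,Z_i)-(x,z)\|,
\end{equation}
and averaging with the weights gives (\ref{eq:bias}). The same line gives $\kappa=L$ if the cost depends on the decision only through the outcome or, more generally, if $L$ bounds the sum of the two Lipschitz constants in Assumption \ref{as:obj}.

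The complexity constant of \cite{bm} is
\begin{equation*}
K_n:=\Gamma_nA_n^p,\qquad A_n:=9D\gamma_n\left(\alpha(LD+1+\sqrt2)+L(\sqrt2+3)\right).
\end{equation*}
We can now state the generalization bound. Proofs are given in Appendix \ref{ap:proofs}.

\begin{theorem}\label{thm:gen}
Under Assumptions \ref{as:ign}--\ref{as:obj}, let $a\ge\max\{1,\,18D\gamma_n(\alpha+L)\}$ and $t=\ln(\Gamma_na^p/\delta)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:sharp}
\mu(x,z)-\hat\mu(x,z)\le\frac{2t+1}{3\gamma_n}+\sqrt{2tV(x,z)}+\kappa B(x,z)\qquad\forall z\in\mathcal{Z}.
\end{equation}
In particular, if $A_n\ge1$ and $\ln(K_n/\delta)\ge1/2$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:printed}
\mu(x,z)-\hat\mu(x,z)\le\frac{4}{3\gamma_n}\ln(K_n/\delta)+2\sqrt{V(x,z)\ln(K_n/\delta)}+\kappa B(x,z)\qquad\forall z\in\mathcal{Z}.
\end{equation}
\end{theorem}

Inequality (\ref{eq:printed}) with $\kappa=L$ is the conclusion of \cite[Theorem 1]{bm}. Its two side conditions hold for every $\delta$ once $A_n\ge2$, and (\ref{eq:sharp}) applies even when they fail. The regret bound \cite[Theorem 2]{bm} follows, again with $\kappa$ as the bias coefficient.

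\begin{theorem}\label{thm:regret}
Under Assumptions \ref{as:ign}--\ref{as:obj}, suppose $A_n\ge1$ and let $t=\ln(2K_n/\delta)$. Let $z^*$ minimize $\mu(x,\cdot)$, and let $\hat z$ solve (\ref{eq:method}) with $\lambda_1=2\sqrt t$ and $\lambda_2=\kappa$. With probability at least $1-\delta$,
\begin{equation*}
\mu(x,\hat z)-\mu(x,z^*)\le\frac{2t}{\gamma_n}+4\sqrt{tV(x,z^*)}+2\kappa B(x,z^*).
\end{equation*}
\end{theorem}

\subsection{Sharpness}
Inequality (\ref{eq:printed}) differs from the printed theorem in the coefficient $\kappa$ and in the side conditions. This subsection shows that both changes are forced. It plays no part in the proofs of the theorems.

The original proof obtains (\ref{eq:bias}) with $\kappa=L$ by identifying $m_i(z)$ with $\mu(X_i,Z_i)$. This omits the term $|m_i(z)-m_i(Z_i)|$ in (\ref{eq:twoL}), which can double the bias.

\begin{example}\label{ex:bias}
Let $\mathcal{X}=\{0\}$, $\mathcal{Z}=\mathcal{Y}=[0,1]$, $Y(z)=z$ and $c(z;y)=y-z/2$, with $Z$ uniform. For every $z$, put weight $1/k$ on each of the $k=\lceil\sqrt n\rceil$ observations with the smallest $Z_i$. The assumptions hold with $L=1/2$. If $\kappa$ is replaced by any constant less than $2L$, then (\ref{eq:printed}) fails with probability tending to one as $n\to\infty$. Theorem \ref{thm:regret} also fails if $\kappa$ is replaced by $L$.
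\end{example}

The original proof uses both side conditions without stating them. It allots at most $A_n^p$ net points to each region, which requires $A_n\ge1$. It also bounds $1$ and $\sqrt s$ by $s$, where $s$ is eventually set to $2\ln(K_n/\delta)$, which requires $\ln(K_n/\delta)\ge1/2$.

\begin{example}\label{ex:side}
Let $\mathcal{X}=\{0\}$, $\mathcal{Z}=[0,1]$ and $c(z;y)=y$. Let $Z$ be uniform, and let $Y(z)=Y\in\{-1,1\}$ be independent of $Z$. For each of the two side conditions, there is an instance of this form that satisfies Assumptions \ref{as:ign}--\ref{as:obj} and the other side condition, but in which (\ref{eq:printed}) holds with probability less than $1-\delta$, even for $\kappa=2L$.
\end{example}

\section{Conclusions}
We gave a short proof of the generalization bound for uncertainty penalization and determined its correct bias coefficient. Choosing the net in order of the confidence threshold makes the continuity of the penalties irrelevant. The same argument turns any pointwise lower bound on $\hat\mu$ into a uniform one, provided that the threshold is bounded above and does not depend on the outcomes.

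\begin{thebibliography}{9}
\small
\bibitem[Bertsimas and McCord(2018)]{bm}
D.~Bertsimas and C.~McCord. Optimization over continuous and multi-dimensional decisions with observational data. \emph{Advances in Neural Information Processing Systems}, 2018. arXiv:1807.04183.

\bibitem[Borst et~al.(2020)]{borst}
S.~Borst, D.~Dadush, N.~Olver, and M.~Sinha. Majorizing measures for the optimizer. arXiv:2012.13306, 2020.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem[Lederer et~al.(2019)]{lederer}
A.~Lederer, J.~Umlauft, and S.~Hirche. Uniform error bounds for Gaussian process regression with application to safe control. \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1906.01376.

\bibitem[Maurer and Pontil(2009)]{mp}
A.~Maurer and M.~Pontil. Empirical Bernstein bounds and sample variance penalization. \emph{Conference on Learning Theory}, 2009. arXiv:0907.3740.

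\bibitem[Srivastava et~al.(2021)]{srivastava}
P.~R. Srivastava, Y.~Wang, G.~A. Hanasusanto, and C.~P. Ho. On data-driven prescriptive analytics with side information: A regularized Nadaraya--Watson approach. arXiv:2110.04855, 2021.

\bibitem[Stein(1970)]{stein}
E.~M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

\bibitem[Talagrand(2005)]{talagrand}
M.~Talagrand. \emph{The Generic Chaining}. Springer, 2005.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix
\section{Proofs}\label{ap:proofs}
We use Bernstein's inequality in the following form \cite[Theorem 2.10]{blm}. If $\xi_1,\ldots,\xi_n$ are independent and centered, $|\xi_i|\le b$, and $v=\sum_i\E\xi_i^2$, then for every $t>0$,
\begin{equation}\label{eq:bernstein}
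P\Big(\sum_i\xi_i>\sqrt{2tv}+\frac{bt}{3}\Big)\le e^{-t}.
\end{equation}
We first construct the net.

\begin{lemma}\label{lem:net}
Let $R\subset\R^p$ have diameter at most $D$, let $g:R\to\R$ be bounded above, and let $a\ge1$ and $\eta>0$. There is a set $T\subset R$ of at most $a^p$ points such that every $z\in R$ has some $z'\in T$ with
\begin{equation*}
\|z-z'\|\le3D/a\qquad\text{and}\qquad g(z')\ge g(z)-\eta.
\end{equation*}
\end{lemma}

\begin{proof}
Put $h=3D/a$. While points of $R$ remain, select a remaining point $z'$ at which $g$ is within $\eta$ of its supremum over the remaining points, and delete every remaining $z$ with $\|z-z'\|\le h$. Each point deleted in this step satisfies both inequalities, so it suffices to show that there are at most $a^p$ steps.

If $h\ge D$, the first step deletes everything. Otherwise, the selected points are more than $h$ apart. The balls of radius $h/2$ around them are thus disjoint, and they lie in a ball of radius $3D/2$. Comparing volumes, there are at most $(3D/h)^p=a^p$ of them.
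\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Condition on $\mathcal{F}$ and drop $x$ from the notation. The threshold
\begin{equation*}
g(z):=\mu(z)-\kappa B(z)-\sqrt{2tV(z)}-\frac{2t}{3\gamma_n}
\end{equation*}
is then deterministic and at most $1$. For fixed $z$, the variables $\xi_i=w_i(z)\big(m_i(z)-c(z;Y_i)\big)$ are independent, centered and bounded by $2/\gamma_n$, with total variance $V(z)$. By (\ref{eq:bias}), $\mu(z)-\hat\mu(z)\le\kappa B(z)+\sum_i\xi_i$, so (\ref{eq:bernstein}) gives
\begin{equation*}
P\big(\hat\mu(z)<g(z)\mid\mathcal{F}\big)\le e^{-t}.
\end{equation*}

At the fixed $x$, the regions of Assumption \ref{as:w} divide $\mathcal{Z}$ into at most $\Gamma_n$ sets. Apply Lemma \ref{lem:net} to each, with this $g$ and $\eta=1/(6\gamma_n)$. This selects at most $\Gamma_na^p$ points, without reference to the outcomes. By the union bound, with probability at least $1-\Gamma_na^pe^{-t}=1-\delta$, we have $\hat\mu(z')\ge g(z')$ at every selected point $z'$.

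On this event, take any $z\in\mathcal{Z}$, and let $z'$ be the point that the lemma provides in the same region. By Assumptions \ref{as:w} and \ref{as:obj} and the choice of $a$,
\begin{equation*}
|\hat\mu(z)-\hat\mu(z')|\le\|w(z)-w(z')\|_1+\sum_iw_i(z')\,|c(z;Y_i)-c(z';Y_i)|\le(\alpha+L)\frac{3D}{a}\le\eta.
\end{equation*}
Therefore
\begin{equation*}
\hat\mu(z)\ \ge\ \hat\mu(z')-\eta\ \ge\ g(z')-\eta\ \ge\ g(z)-\frac{1}{3\gamma_n},
\end{equation*}
which is (\ref{eq:sharp}). Averaging over $\mathcal{F}$ removes the conditioning.

For (\ref{eq:printed}), take $a=A_n$, which is at least $18D\gamma_n(\alpha+L)$ because $1+\sqrt2>2$. Then $t=\ln(K_n/\delta)\ge1/2$, so $2t+1\le4t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regret}]
We follow \cite{bm}. Since $t\ge\ln2>1/2$, we may use (\ref{eq:printed}) with $\delta/2$ in place of $\delta$. Evaluating it at $\hat z$ and using the optimality of $\hat z$ in (\ref{eq:method}), we get, except with probability $\delta/2$,
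\begin{equation*}
\mu(\hat z)\le\hat\mu(z^*)+\frac{4t}{3\gamma_n}+2\sqrt{tV(z^*)}+\kappa B(z^*).
\end{equation*}
Now apply (\ref{eq:bernstein}) to the variables $-\xi_i$ at the deterministic point $z^*$. Together with (\ref{eq:bias}), this gives, except with probability $e^{-t}\le\delta/2$,
\begin{equation*}
\hat\mu(z^*)\le\mu(z^*)+\frac{2t}{3\gamma_n}+\sqrt{2tV(z^*)}+\kappa B(z^*).
\end{equation*}
The theorem follows by adding the two inequalities.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:bias}]
Here $D=\Gamma_n=1$, $\alpha=0$, $\gamma_n=k$ and $V=0$. Thus $2\le A_n=K_n=O(k)$, both side conditions hold, and $\gamma_n^{-1}\ln(K_n/\delta)\to0$. Let $\bar Z$ be the mean of the $k$ smallest $Z_i$, which tends to $0$ in probability. We have $\mu(z)=z/2$ and $\hat\mu(z)=\bar Z-z/2$, so
\begin{equation*}
\mu(1)-\hat\mu(1)=1-\bar Z=B(1)=2L\cdot B(1).
\end{equation*}
Since $B(1)\to1$ in probability, no smaller coefficient suffices.

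With $\lambda_2=L$, the objective in (\ref{eq:method}) is $\bar Z-z/2+\frac12\sum_iw_i|z-Z_i|$. This is at least $\bar Z/2$, with equality at $z=1$. Hence $\hat z=1$ is a solution, and its regret is $1/2$. The claimed regret bound tends to $0$ in probability, because $z^*=0$ and $B(0)=\bar Z$.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:side}]
In both instances $p=D=\gamma_n=1$, and Assumption \ref{as:obj} holds for every $L\ge0$.

\emph{The condition $A_n\ge1$.} Let $P(Y=-1)=0.01$. Divide $[0,1]$ into $\Gamma_n=n$ intervals, and on the $j$th put all the weight on observation $j$, so that $\alpha=0$. Choose $L$ so that $A_n=1/n$, and take $\delta=1/2$. Then $\ln(K_n/\delta)=\ln2>1/2$, $V<0.04$ and $L<0.03$, so the right side of (\ref{eq:printed}) is less than $1.4$. The left side equals $1.98$ on any interval with $Y_j=-1$. The bound therefore holds with probability at most $0.99^n$, which is less than $1/2$ for large $n$.

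\emph{The condition $\ln(K_n/\delta)\ge1/2$.} Let $Y$ be a fair sign, $L=0$, $\Gamma_n=1$ and $\alpha=1/(9+9\sqrt2)$, so that $A_n=K_n=1$. Fix an integer $m$, let $n\ge m$, and take $\delta=e^{-1/m^2}$. For $z\in[(j-1)/m,\,j/m]$, set
\begin{equation*}
w(z)=(1-f(z))\,(1/n,\ldots,1/n)+f(z)\,e_j,\qquad f(z)=\frac\alpha2\operatorname{dist}\big(z,\tfrac1m\mathbb{Z}\big),
\end{equation*}
where $e_j$ is the $j$th unit vector. These weights are $\alpha$-Lipschitz in $\ell_1$. Put $\rho=\alpha/(4m)$. At the midpoint of interval $j$, as $n\to\infty$, the left side of (\ref{eq:printed}) tends almost surely to $-\rho Y_j$, and $V\to\rho^2$. The right side thus tends to $4/(3m^2)+2\rho/m$, which is less than $\rho$ if $m$ is large. In the limit, the bound requires $Y_1=\cdots=Y_m=1$. Its probability therefore has limit superior at most $2^{-m}$, and $2^{-m}<1-\delta$ for large $m$.
\end{proof}

\end{document}
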